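\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\Hl}{\mathcal{H}_\lambda}
\newcommand{\Rad}{\hat{\mathcal{R}}_n}
\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem*{rem}{Remark}
\newtheorem*{theoagain}{Theorem 1}

\title{A Short Proof of the Rademacher Bound\\ for Multi-view Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Rademacher complexity bound of Huusari, Kadri and Capponi for learning a multi-view metric together with a vector-valued function. We observe that the metric can be absorbed into the weight vector, so that all hypotheses lie in one Euclidean ball of linear predictors. The bound then follows in three lines, with the same constant and assumptions, and without trace inequalities or a supremum over matrices. The reduction loses nothing: it gives an exact formula for the complexity and shows that the bound is within a factor $\sqrt2$ of it on every sample.
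\end{abstract}

\section{Introduction}

This paper concerns the capacity of multi-view metric learning (MVML), a method of Huusari, Kadri and Capponi~\cite{mvml} for data described by several views. MVML selects a matrix-valued kernel, parametrized by a positive definite matrix $\A$, at the same time as a function in the corresponding reproducing kernel Hilbert space (RKHS). Its hypothesis class is thus a union of infinitely many RKHS balls. The main theorem of~\cite{mvml} bounds the empirical Rademacher complexity of this union.

For a single ball, the classical argument applies the Cauchy--Schwarz and Jensen inequalities~\cite[Lemma 22]{bartlett}; vector-valued versions are given in~\cite{sindhwani} and~\cite[Sections 4.2--4.3]{maurer}. When the kernel is learned, one usually bounds each ball first and then controls a random supremum over kernels, as in~\cite{cortes}. The proof in~\cite{mvml} takes this route and handles the supremum with trace inequalities. We know of no other proof of that theorem. A related bound, for the different class of entangled kernels, appears in~\cite[Theorem 15]{entangled}.

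We remove the union before any random sign appears. The device is not new. Moving the square root of a matrix between features and weights is familiar from feature learning~\cite{argyriou}, and the inclusion it yields is an elementary instance of Aronszajn's principle that a dominated kernel has a smaller unit ball~\cite{aronszajn}. Our weight vector even appears in~\cite{mvml}, where, following~\cite{ciliberto}, it serves to make the training problem convex. What we add is the observation that it also settles the complexity analysis.

Our contributions are: 1) a short and self-contained proof of the full theorem, which needs only a bound on the largest eigenvalue of $\A$; and 2) a converse, which shows that the restrictive trace assumption of~\cite{mvml} is essentially necessary.

\section{Preliminaries}

We first fix the notation for feature maps, and then recall the kernels and hypotheses of MVML. Norms of finite-dimensional vectors are Euclidean unless marked otherwise.

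\subsection{Vector-valued feature maps}

\begin{de}[feature map]
A feature map of a kernel $K:\mathcal{X}\times\mathcal{X}\to\R^{v\times v}$ assigns to each $x\in\mathcal{X}$ a linear map $\Gamma(x)$ from $\R^v$ to a fixed Hilbert space, in such a way that $\Gamma(x)^*\Gamma(z)=K(x,z)$.
\end{de}

The functions $x\mapsto\Gamma(x)^*u$ with $\|u\|\le\beta$ form the ball of radius $\beta$ in the RKHS of $K$. As is standard, this set is the same for every feature map.\footnote{If $\Gamma$ and $\Gamma'$ are feature maps of $K$, then $\Gamma(x)c\mapsto\Gamma'(x)c$ preserves inner products, so it extends to an isometry between the closed spans of these vectors. Projecting $u$ on the first span and applying the isometry gives $u'$ with $\|u'\|\le\|u\|$ and $\Gamma'(x)^*u'=\Gamma(x)^*u$ for all $x$.}

\subsection{Matrix-valued multi-view kernel}

Fix a sample $x_1,\ldots,x_n$ and scalar kernels $k_1,\ldots,k_v$, where $k_l$ acts on the $l$-th view. Let $\kk_l(x)=(k_l(x_t,x))_{t=1}^n$, so that the Gram matrix $\K_l$ has columns $\kk_l(x_1),\ldots,\kk_l(x_n)$. A positive definite $\A\in\R^{nv\times nv}$ with $n\times n$ blocks $\A_{lm}$ defines the kernel $K_\A(x,z)_{lm}=\kk_l(x)^\top\A_{lm}\kk_m(z)$ of~\cite{mvml}. Equivalently,
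\[
K_\A(x,z)=\Psi(x)^\top\A\Psi(z),\qquad
\Psi(x)=\mathrm{blockdiag}\big(\kk_1(x),\ldots,\kk_v(x)\big)\in\R^{nv\times v},
\]
and we may take $\Gamma_\A(x)=\A^{1/2}\Psi(x)$ as its feature map.

\begin{de}[MVML class and its complexity]
For $\alpha,\beta>0$, let
\[
\Hl=\big\{x\mapsto\Gamma_\A(x)^*u\;:\;\A\succ0,\ \|\A\|_F\le\alpha,\ \|u\|\le\beta\big\}.
\]
With $\bsig_1,\ldots,\bsig_n$ independent and uniform on $\{-1,1\}^v$, put
\[
\Rad(\Hl)=\frac1n\E\sup_{f\in\Hl}\sum_{i=1}^n\bsig_i^\top f(x_i).
\]
\end{de}

\section{Complexity of Multi-View Metric Learning}

We state the bound and compare our argument with the original one. We then give the converse and illustrate both results on two small examples.

\subsection{Rademacher complexity bound}

\begin{theo}[Huusari, Kadri and Capponi~\cite{mvml}]\label{th:upper}
Let $q=(\tr(\K_l^2))_{l=1}^v$. Then
\[
\Rad(\Hl)\le\frac{\beta\sqrt{\alpha\|q\|_1}}{n}.
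\]
In particular, if $\tr(\K_l^2)\le\tau n$ for every $l$, then $\Rad(\Hl)\le\beta\sqrt{\alpha\tau v/n}$.
\end{theo}

The proof is in Appendix~\ref{app:upper}. It rests on the fact that a hypothesis depends on the pair $(\A,u)$ only through the vector $\g=\A^{1/2}u$, whose norm is at most $\beta\sqrt\alpha$.

The fifteen-line calculation in~\cite[Appendix A.2]{mvml} keeps $\A$ and $u$ apart. After maximizing over $u$, it expands an RKHS norm through the block kernel matrix and rewrites the result as a trace. It then separates $\A$ by the Cauchy--Schwarz inequality for matrices, and uses a second trace inequality to bring an expression of degree four in the signs back to degree two. None of these steps is needed once $\A$ is absorbed. All that remains is the classical calculation for one Euclidean ball, which we write out in full.

\begin{rem}
The proof uses only $0\preceq\A\preceq\alpha\mathbf{I}$. The same bound therefore holds for positive semidefinite metrics with any Schatten norm at most $\alpha$, the spectral norm included. It also holds for positive semidefinite metrics whose block-sparsity penalty $\sum_\gamma\|\A_\gamma\|_F$ from~\cite{mvml} is at most $\alpha$, since that penalty dominates $\|\A\|_F$.
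\end{rem}

\subsection{Tightness of the bound}

The class $\Hl$ contains the whole interior of the ball used in the proof. This gives the following converse, which is not needed for Theorem~\ref{th:upper}.

\begin{theo}\label{th:lower}
Let $\s=\sum_{i=1}^n\Psi(x_i)\bsig_i$. For every sample and all kernels $k_l$,
\[
\Rad(\Hl)=\frac{\beta\sqrt\alpha}{n}\E\|\s\|\;\ge\;\frac1{\sqrt2}\cdot\frac{\beta\sqrt{\alpha\|q\|_1}}{n}.
\]
\end{theo}

The proof is in Appendix~\ref{app:lower}. The authors of~\cite{mvml} ask whether their bound survives a substantial weakening of the condition $\tr(\K_l^2)\le\tau n$. For the class $\Hl$ it does not. By Theorem~\ref{th:lower}, the inequality $\Rad(\Hl)\le\beta\sqrt{\alpha\tau v/n}$ forces
\[
\frac1v\sum_{l=1}^v\tr(\K_l^2)\le2\tau n,
\]
which is the same condition up to averaging over the views and a factor of two.

\subsection{Illustration}

If every $\K_l$ is the identity, then $\s$ is a vector of $nv$ signs and $\|\s\|^2=nv=\|q\|_1$. Both bounds of Theorem~\ref{th:upper} are then equalities, with $\tau=1$.

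If every $k_l$ is the constant $1$, then the usual one-view condition holds, as $\tr(\K_l)=n$. However $\|q\|_1=vn^2$, so $\Rad(\Hl)\ge\beta\sqrt{\alpha v/2}$, which does not decay with $n$ for fixed $\alpha$ and $\beta$. Taking $n=2$ and $v=1$ gives $\E\|\s\|=\sqrt2$ and $\|q\|_1=4$, so the constant in Theorem~\ref{th:lower} is attained as well.

\section{Conclusion}

We have shown that the MVML class is, up to boundary points, a Euclidean ball of linear predictors in the features $\Psi$. This reduces its Rademacher bound to the calculation for a fixed kernel, and determines its complexity within a factor $\sqrt2$. The converse relies on metrics that are close to rank one and may point in any direction. Constraints that restrict such metrics, for instance block-sparsity, may allow smaller bounds.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

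\begin{theoagain}
With $q=(\tr(\K_l^2))_{l=1}^v$, we have $\Rad(\Hl)\le\beta\sqrt{\alpha\|q\|_1}/n$. If $\tr(\K_l^2)\le\tau n$ for every $l$, then $\Rad(\Hl)\le\beta\sqrt{\alpha\tau v/n}$.
\end{theoagain}

\begin{proof}
Every $f\in\Hl$ has the form $f(x)=\Psi(x)^\top\g$ with $\g=\A^{1/2}u$. The eigenvalues of $\A$ are at most $\|\A\|_F\le\alpha$, so $\|\g\|\le\beta\sqrt\alpha$. Hence, with $\s=\sum_i\Psi(x_i)\bsig_i$,
\begin{align}
n\,\Rad(\Hl)
&\le\E\sup_{\|\g\|\le\beta\sqrt\alpha}\langle\s,\g\rangle=\beta\sqrt\alpha\,\E\|\s\| \label{eq:ball}\\
&\le\beta\sqrt\alpha\,\big(\E\|\s\|^2\big)^{1/2} \label{eq:jensen}\\
&=\beta\sqrt\alpha\,\Big(\sum_{l=1}^v\sum_{i=1}^n\|\kk_l(x_i)\|^2\Big)^{1/2}=\beta\sqrt{\alpha\|q\|_1}. \label{eq:signs}
\end{align}
Line~\eqref{eq:ball} uses the Cauchy--Schwarz inequality, and line~\eqref{eq:jensen} uses Jensen's. In line~\eqref{eq:signs}, $\s$ is the sum of the columns of all the $\Psi(x_i)$ with independent signs, so the cross terms have mean zero; and $\sum_i\|\kk_l(x_i)\|^2=\tr(\K_l^2)$ because the $\kk_l(x_i)$ are the columns of the symmetric matrix $\K_l$. The second claim follows from $\|q\|_1\le\tau nv$.
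\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}
Take any $\g\in\R^{nv}$ with $\|\g\|<\beta\sqrt\alpha$, and for $\varepsilon>0$ put
\[
\A=\beta^{-2}\g\g^\top+\varepsilon\mathbf{I}\succ0,\qquad u=\A^{-1/2}\g.
\]
For small $\varepsilon$ we have $\|\A\|_F\le\beta^{-2}\|\g\|^2+\varepsilon\sqrt{nv}\le\alpha$. Since $\A\g=(\beta^{-2}\|\g\|^2+\varepsilon)\g$, we also have
\[
\|u\|^2=\frac{\|\g\|^2}{\beta^{-2}\|\g\|^2+\varepsilon}\le\beta^2.
\]
Thus $x\mapsto\Psi(x)^\top\g$ belongs to $\Hl$. A linear function has the same supremum on an open ball as on its closure, so~\eqref{eq:ball} is an equality. This is the stated formula.

The Khinchin--Kahane inequality with its best constant~\cite{latala} states that, for finitely many vectors $a_j$ in a normed space and independent uniform signs $\sigma_j$,
\[
\Big(\E\Big\|\sum_j\sigma_ja_j\Big\|^2\Big)^{1/2}\le\sqrt2\;\E\Big\|\sum_j\sigma_ja_j\Big\|.
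\]
We apply it to the columns of the $\Psi(x_i)$. Since $\E\|\s\|^2=\|q\|_1$ by~\eqref{eq:signs}, it gives $\E\|\s\|\ge\sqrt{\|q\|_1/2}$.
\end{proof}

\end{document}
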